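# Optimal Path Congestion for All Matroids

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feder and Mihail proved that the bases-exchange graph of a balanced matroid has cutset expansion 1. They also proved a stronger statement: all ordered pairs from the set $\mathcal B$ of bases can be joined by random paths so that each edge is crossed, in each direction, by at most $|\mathcal B|/2$ paths in expectation. Anari, Liu, Oveis Gharan and Vinzant extended the first statement to all matroids. We extend the second to all matroids, with the same constant, which is best possible. Equivalently, the sharp $L^1$ Poincaré inequality of the cube holds on every bases-exchange graph for maps into arbitrary metric spaces.

The proof shows that the paths exist but does not construct them efficiently. It gives a weighted version for homogeneous strongly log-concave distributions. It also shows that every finite irreducible reversible Markov chain with log-Sobolev constant $\alpha$ has an all-pairs flow of congestion at most $1/(\sqrt2\,\alpha)$.

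## 1 Introduction and Preliminaries

Let $\mathcal M(S,\mathcal B)$ be a matroid of rank $n\ge1$ on a ground-set $S$ of $m$ elements, with set of bases $\mathcal B$. Its *bases-exchange graph* $G(\mathcal M)$ is the connected graph on $\mathcal B$ in which two bases are adjacent when they share $n-1$ elements. A *near-basis* is an independent set $N$ of size $n-1$, and $K_N$ denotes the set of bases containing $N$. Each $K_N$ is a clique, whose size is that of the cut (cocircuit) determined by $N$. Every edge $\{y,z\}$ lies in exactly one of these cliques, namely $K_{y\cap z}$.

A probability distribution $\mu$ with support $\mathcal B$ is *strongly log-concave* if the polynomial $\sum_B\mu(B)\prod_{e\in B}t_e$ and its nonzero partial derivatives of all orders are log-concave on the positive orthant. The uniform distribution on the bases of any matroid has this property. So does every distribution proportional to a product of positive element weights [4, 5].

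A *routing* of a finite connected graph assigns to every ordered pair $(x,y)$ of vertices a random simple path from $x$ to $y$. Given a distribution $\mu$ on the vertices, let $X$ and $Y$ be independent samples from $\mu$. The *load* $L(y,z)$ is the probability that the path from $X$ to $Y$ steps from $y$ to $z$. When $\mu$ is uniform on $\mathcal B$, the expected number of paths that make this step is $|\mathcal B|^2L(y,z)$. The maximum of this number over the directed edges is the *path congestion*.

Feder and Mihail [13] called a matroid *balanced* if, in each of its minors, any two elements are negatively correlated in a uniformly random basis. They showed that $G(\mathcal M)$ then has *cutset expansion* 1: at least $|\mathcal A|$ edges leave every set $\mathcal A$ that contains at most half of the bases. They also built a routing with path congestion at most $|\mathcal B|/2$ [13, Corollary 4.2], from which expansion follows by counting the paths that cross a cut. For graphs in general the routing statement is strictly stronger. A bounded-degree graph on $v$ vertices may have cutset expansion 1, but its average distance is $\Omega(\log v)$, so all its routings have path congestion $\Omega(v\log v)$.

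We prove (Theorem 4.1) that **the bases-exchange graph of every matroid has a routing with path congestion at most $|\mathcal B|/2$.** The constant cannot be lowered in any rank. More generally, for every strongly log-concave $\mu$ on $\mathcal B$ there is a routing with
$$L(y,z)\le\tfrac12\sqrt{\mu(y)\mu(z)}.$$
We obtain this from the dual statement (Theorem 3.1) that every pseudometric $d$ on $\mathcal B$ satisfies
$$\mathbb E\,d(X,Y)\le\sum_{\{y,z\}\in E}\sqrt{\mu(y)\mu(z)}\;d(y,z),\tag{1}$$
where $E$ is the edge set of $G(\mathcal M)$. Cutset expansion comes from the special case in which $\mu$ is uniform and $d$ records whether two bases lie on opposite sides of a cut.

Much of the theory in [13] has already been sharpened or freed from the balance hypothesis. Jerrum, Son, Tetali and Vigoda [14] bounded the Poincaré and log-Sobolev constants of balanced matroids. Anari, Liu, Oveis Gharan and Vinzant [2] proved cutset expansion 1 for all matroids. They analyzed the *down-up walk*, which drops a random element and then completes the near-basis at random. Cryan, Guo and Mousa [9] proved that this walk contracts entropy, and Anari, Liu, Oveis Gharan, Vinzant and Vuong [3] showed that it mixes in $O(n\log n)$ steps. Most recently, Ercan [12] obtained the sharp small-set expansion and log-Sobolev inequalities of the cube on every bases-exchange graph, along with entropy inequalities for matrix-valued functions.

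The known ways of converting such results into routings lose an unbounded factor. The theorem of Leighton and Rao [16], applied to [2], gives path congestion $O(|\mathcal B|\log|\mathcal B|)$. Sinclair's construction of flows from a mixing chain [17], applied to [3], puts $O(|\mathcal B|\log(n+1)/k)$ paths on an edge whose clique has size $k\ge2$. The resulting path congestion $O(|\mathcal B|\log(n+1))$ is the best earlier bound for general matroids that we know of. The construction of [13] does not extend, since its fractional matchings can exist only when elements are negatively correlated.

Our approach is to couple two random bases so as to minimize their mutual information plus $\beta$ times their expected distance. The average distance between independent bases is an exact integral, over $\beta$, of the mutual information of these couplings. The entropy inequality of [9] divides this information among the edges. The triangle inequality then limits the share of each edge, and the limit integrates to exactly the corresponding term of (1). The method has several further consequences.

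• In every matroid one can choose a single path for each ordered pair of bases so that no directed edge is used more than $|\mathcal B|/2+2\sqrt{|\mathcal B|\log|\mathcal B|}$ times (Corollary 4.3). Thus all matroids have canonical paths whose congestion is asymptotically at most that of the cube.

• Every permutation of the bases of a matroid can be realized by random paths that use each directed edge at most once in expectation (Corollary 4.4).

• The routing with path congestion at most $|\mathcal B|/2$ can be chosen so that an edge in a clique of size $k$ carries only $O(|\mathcal B|\log\log(3k)/k)$ paths in expectation (Corollary 5.2). Its average path length is then $O(n\log\log(3m))$, and $O(|\mathcal B|\log\log(3m))$ paths leave any given basis through any given near-basis. For this last quantity, the bound in [13] for general balanced matroids is $2n|\mathcal B|$.

• For any finite irreducible reversible chain with stationary distribution $\mu$ and log-Sobolev constant $\alpha$, there is a routing whose loads are at most $1/(\sqrt2\,\alpha)$ times the ergodic flows (Theorem 6.1). Passing through the mixing time [11, 17] costs an extra factor of order $\log\log(1/\min\mu)$. Flows are more often used in the opposite direction, to prove functional inequalities; see [1, 7, 17].

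We do not recover every feature of the routing in [13]. For balanced matroids, that routing has expected length at most $2n$ for each pair of bases. Our length bound is an average over pairs and has a doubly logarithmic factor. We also claim no improvement in mixing times.

Section 2 divides mutual information among cliques and edges. Section 3 proves (1), with one calculation deferred to the Appendix, and Section 4 derives the routings. Section 5 treats large cuts and Section 6 treats general Markov chains. All logarithms are natural.

## 2 Localizing Information

Let $\mu$ be a positive probability distribution on a finite set $\Omega$. For a positive function $f$ and a nonempty set $A\subseteq\Omega$, put
$$f_A=\frac1{\mu(A)}\sum_{y\in A}\mu(y)f(y),\qquad \operatorname{Ent}_A(f)=\sum_{y\in A}\mu(y)f(y)\log\frac{f(y)}{f_A}.$$
Thus $\operatorname{Ent}_\Omega$ is the usual entropy functional, and $\operatorname{Ent}_A$ is $\mu(A)$ times the entropy functional of $\mu$ conditioned on $A$.

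A *coupling* is a distribution $\pi$ on $\Omega\times\Omega$ with both marginals equal to $\mu$. Its mutual information is $I(\pi)=\mathrm{KL}(\pi\,\|\,\mu\otimes\mu)$, where $\mathrm{KL}(P\|Q)=\sum P\log(P/Q)$. For a coupling with positive entries, define
$$P_y(x)=\frac{\pi(x,y)}{\mu(y)},\qquad P_A=\frac1{\mu(A)}\sum_{y\in A}\mu(y)P_y,\qquad I_A(\pi)=\sum_{y\in A}\mu(y)\,\mathrm{KL}(P_y\|P_A).$$
Each $P_y$ is a probability distribution and $P_\Omega=\mu$, so $I_\Omega=I$. We write $I_{yz}$ for $I_{\{y,z\}}$. With $f^x(y)=P_y(x)$, the definitions give
$$I_A(\pi)=\sum_{x\in\Omega}\operatorname{Ent}_A(f^x).\tag{2}$$

The following theorem is the only place where log-concavity is used. Its first part restates a result of [9]. Its second part is an inequality of Popoviciu type [19], which we prove for completeness. Entropy is also factored over exchange edges in [12].

**Theorem 2.1** *Let $\mu$ be strongly log-concave on $\Omega=\mathcal B$, and let $\pi$ be a positive coupling. Then*
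$$I(\pi)\le\sum_N I_{K_N}(\pi),\tag{3}$$
*where the sum is over all near-bases. Moreover, every nonempty $A\subseteq\mathcal B$ satisfies*
$$I_A(\pi)\le\sum_{\{y,z\}\subseteq A}I_{yz}(\pi),\tag{4}$$
*where the sum is over the two-element subsets of $A$.*

**Proof.** By (2), it suffices to prove both inequalities with $\operatorname{Ent}_A(f)$ in place of $I_A(\pi)$, for an arbitrary positive $f$.

Draw $Y$ from $\mu$ and delete a uniformly random element of it, obtaining a near-basis $\mathbf N$. For a positive random variable $Z$, write $\operatorname{Ent}Z=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$. Cryan, Guo and Mousa [9, Lemma 11] prove that
$$\operatorname{Ent}\,\mathbb E[f(Y)\mid\mathbf N]\le\Big(1-\frac1n\Big)\operatorname{Ent}f(Y)$$
for $n\ge2$. For $n=1$ both sides vanish. Now $\Pr[\mathbf N=N]=\mu(K_N)/n$, and given this event $Y$ has law $\mu$ conditioned on $K_N$. The chain rule therefore gives
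$$\operatorname{Ent}f(Y)-\operatorname{Ent}\,\mathbb E[f(Y)\mid\mathbf N]=\frac1n\sum_N\operatorname{Ent}_{K_N}(f),$$
and (3) follows.

For (4), let $c=\min f$. By Taylor's formula, the function $r\log r$ on $[c,\infty)$ differs by an affine function from $\int_c^\infty(r-t)_+\,dt/t$. Put $a_y(t)=\mu(y)(f(y)-t)_+$ and $b_y(t)=\mu(y)(t-f(y))_+$. Affine functions contribute nothing to $\operatorname{Ent}_A$, and $a-(a-b)_+=\min(a,b)$. Hence
$$\operatorname{Ent}_A(f)=\int_c^\infty\min\Big(\sum_{y\in A}a_y(t),\ \sum_{z\in A}b_z(t)\Big)\frac{dt}t.$$
The minimum of two nonnegative numbers is subadditive in each argument. So the minimum in the integrand is at most the sum of $\min(a_y(t),b_z(t))$ over all $y,z\in A$ with $f(z)<t<f(y)$. Each such term is the minimum that appears in the same formula for the set $\{y,z\}$, and no set occurs twice. Integrating proves (4). □

## 3 From Information to Distances

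We now prove the metric inequality. A pseudometric is allowed to vanish on distinct points, so the theorem covers the distances induced by any map from $\mathcal B$ to a metric space.

**Theorem 3.1** *Let $\mu$ be a strongly log-concave distribution on the bases of a matroid, and let $X,Y$ be independent samples from $\mu$. Every pseudometric $d$ on $\mathcal B$ satisfies*
$$\mathbb E\,d(X,Y)\le\sum_{\{y,z\}\in E}\sqrt{\mu(y)\mu(z)}\;d(y,z).$$

The proof rests on two lemmas, both valid for any positive distribution $\mu$ on a finite set $\Omega$. Say that $y$ and $z$ are *$s$-close* under a positive coupling if the numbers $\log(P_y(x)/P_z(x))$, for $x\in\Omega$, lie in a closed interval of length $2s$.

**Lemma 3.2** *Let $d$ be a pseudometric on $\Omega$. There are positive couplings $\pi_\beta$, depending continuously on $\beta\ge0$, such that any two points $y,z$ are $\beta d(y,z)$-close under $\pi_\beta$, and*
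$$\mathbb E\,d(X,Y)=\int_0^\infty\frac{I(\pi_\beta)}{\beta^2}\,d\beta.\tag{5}$$

**Proof.** Define
$$F(\beta)=\min_\pi\big\{I(\pi)+\beta\,\mathbb E_\pi d\big\},$$
where $\pi$ ranges over all couplings. The objective is jointly continuous in $(\pi,\beta)$ and strictly convex in $\pi$, and the couplings form a compact convex set. Hence the minimizer $\pi_\beta$ is unique and continuous in $\beta$. Clearly $\pi_0=\mu\otimes\mu$ and $F(0)=0$.

The minimizer is positive. Indeed, if $\pi$ has a zero entry, then the objective along $(1-t)\pi+t\,\mu\otimes\mu$ has right derivative $-\infty$ at $t=0$. Lagrange multipliers for the marginal constraints now give positive functions $a_\beta,b_\beta$ with
$$\pi_\beta(x,y)=a_\beta(x)\,b_\beta(y)\,e^{-\beta d(x,y)}.$$
So $\log(P_y(x)/P_z(x))$ equals $\beta\big(d(x,z)-d(x,y)\big)$ plus a quantity that does not depend on $x$. Since $|d(x,z)-d(x,y)|\le d(y,z)$, the closeness assertion follows.

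Put $D(\beta)=\mathbb E_{\pi_\beta}d$. For $\beta<\gamma$, using each minimizer as a candidate in the other problem gives
$$(\gamma-\beta)D(\gamma)\le F(\gamma)-F(\beta)\le(\gamma-\beta)D(\beta).$$
As $D$ is continuous, we get $F'=D$ on $[0,\infty)$. For $\beta>0$ it follows that
$$\frac{d}{d\beta}\,\frac{F(\beta)}\beta=\frac{\beta D(\beta)-F(\beta)}{\beta^2}=-\frac{I(\pi_\beta)}{\beta^2}.$$
As $\beta\to0$, the ratio $F(\beta)/\beta$ tends to $D(0)=\mathbb E\,d(X,Y)$. The diagonal coupling shows that $0\le F(\beta)\le\log|\Omega|$, so the ratio tends to $0$ as $\beta\to\infty$. This proves (5). □

**Remark:** The couplings $\pi_\beta$ are those of entropic optimal transport. Their product form is classical [10], and formulas for the derivative of the optimal value are also known; see [8]. Differentiating $F(\beta)/\beta$ imitates Herbst's argument for concentration of measure [15]. Here both marginals are held fixed, which is what lets us bound the contribution of each edge in terms of $\mu$ alone.

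**Lemma 3.3** *If two distinct points $y,z$ are $s$-close under a positive coupling $\pi$, then*
$$I_{yz}(\pi)\le\sqrt{\mu(y)\mu(z)}\;J(s),\qquad\text{where}\quad J(s)=s\tanh\frac s2-2\log\cosh\frac s2.$$

The proof is a one-dimensional rearrangement argument and appears in the Appendix.

**Proof of Theorem 3.1.** Take the couplings of Lemma 3.2, and for each near-basis $N$ put
$$T_N=\int_0^\infty\frac{I_{K_N}(\pi_\beta)}{\beta^2}\,d\beta.$$
By (5) and (3),
$$\mathbb E\,d(X,Y)\le\sum_NT_N.\tag{6}$$
For $\delta\ge0$ and a continuous function $\psi\ge0$ with $\psi(0)=0$, a change of variables gives
$$\int_0^\infty\frac{\psi(\beta\delta)}{\beta^2}\,d\beta=\delta\int_0^\infty\frac{\psi(s)}{s^2}\,ds\tag{7}$$
whenever the last integral is finite. In the case of $J$ we have
$$\int_0^\infty\frac{J(s)}{s^2}\,ds=\Big[\frac{2\log\cosh(s/2)}{s}\Big]_0^\infty=1.$$
Combining (4), Lemma 3.3 and (7), we obtain
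$$T_N\le\sum_{\{y,z\}\subseteq K_N}\sqrt{\mu(y)\mu(z)}\int_0^\infty\frac{J(\beta d(y,z))}{\beta^2}\,d\beta=\sum_{\{y,z\}\subseteq K_N}\sqrt{\mu(y)\mu(z)}\;d(y,z).\tag{8}$$
The cliques $K_N$ partition the edges, so (6) and (8) prove the theorem. □

## 4 From Distances to Path Congestion and Expansion

**Theorem 4.1** *For every strongly log-concave distribution $\mu$ on the bases of a matroid $\mathcal M$, the graph $G(\mathcal M)$ has a routing with $L(y,z)\le\frac12\sqrt{\mu(y)\mu(z)}$ on every directed edge. In particular, every matroid has a routing with path congestion at most $|\mathcal B|/2$. In every rank $n\ge1$ there is a matroid for which no routing has smaller path congestion.*

We use the standard duality between flows and metrics (see [16]) in the following form.

**Lemma 4.2** *Let $(\Omega,E)$ be a finite connected graph, let $\mu$ be a distribution on $\Omega$, and give each edge $\{y,z\}$ a capacity $c_{yz}\ge0$. A routing with $L(y,z)\le c_{yz}$ on all directed edges exists if and only if every pseudometric $d$ satisfies*
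$$\mathbb E\,d(X,Y)\le2\sum_{\{y,z\}\in E}c_{yz}\,d(y,z).$$

**Proof.** Given the routing, apply the triangle inequality along the path from $X$ to $Y$ and take expectations.

For the converse, consider the vectors of two-way loads $\big(L(y,z)+L(z,y)\big)_{\{y,z\}\in E}$ of all routings. They form a polytope $\mathcal P$. Suppose that $\mathcal P$ is disjoint from $\{v:v\le2c\}$. Strict separation then gives edge lengths $\ell\ge0$ with
$$\min_{v\in\mathcal P}\langle\ell,v\rangle>2\langle\ell,c\rangle.$$
The left side equals $\mathbb E\,d(X,Y)$, where $d$ is the shortest-path pseudometric of $\ell$. Since $d(y,z)\le\ell_{yz}$ on edges, this contradicts the hypothesis.

So some routing has two-way loads at most $2c$. Now route each pair $(x,y)$ along its own path with probability $1/2$, and otherwise along the reverse of the path for $(y,x)$. This splits each two-way load equally between the two directions. □

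**Proof of Theorem 4.1.** The first assertion follows from Theorem 3.1 and Lemma 4.2. For uniform $\mu$ it reads $|\mathcal B|^2L(y,z)\le|\mathcal B|/2$.

For the last assertion, let $\mathcal M$ be the direct sum of a parallel pair $\{e,f\}$ and any matroid of rank $n-1$. Half of the bases contain $e$, and exactly $|\mathcal B|/2$ edges lead from this half to the other. At least $|\mathcal B|^2/4$ paths cross these edges in that direction. So one of them carries at least $|\mathcal B|/2$ paths in expectation. □

**Remark:** Counting the paths from a set $\mathcal A$ to its complement, as in [13], shows that at least $2|\mathcal A|\,|\mathcal B\setminus\mathcal A|/|\mathcal B|$ edges leave $\mathcal A$. Theorem 4.1 therefore contains the expansion theorems of [13] and [2].

The randomness in the paths can be removed at the cost of a lower-order term.

**Corollary 4.3** *In every matroid, one can choose one path for each ordered pair of bases so that each directed edge is used by at most $|\mathcal B|/2+2\sqrt{|\mathcal B|\log|\mathcal B|}$ paths.*

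**Proof.** Write $v=|\mathcal B|$, and assume $v\ge2$. Sample the paths of Theorem 4.1 independently. The number that use a given directed edge is a sum of independent indicators with mean at most $v/2$. Put $t=2\sqrt{v\log v}$, so that $t\le3v/2$. By Bernstein's inequality, the number exceeds $v/2+t$ with probability at most
$$\exp\Big(-\frac{t^2}{v+2t/3}\Big)\le v^{-2}.$$
There are fewer than $v^2$ directed edges, so some outcome meets the bound on all of them. □

**Corollary 4.4** *For every matroid and every permutation $\sigma$ of its bases, there are random paths from $x$ to $\sigma(x)$, one for each basis $x$, such that the expected number using any directed edge is at most 1.*

**Proof.** We use the two-phase scheme of Valiant and Brebner [18]. Route $x$ to a uniformly random basis and then on to $\sigma(x)$, both times by the routing of Theorem 4.1. In each phase, each ordered pair is used with probability $1/|\mathcal B|$. So each phase contributes at most $1/2$ to any directed edge. Erasing loops can only lower the total. □

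## 5 Better Path Congestion, Large Cuts, Path Length

A large clique offers many ways of leaving each of its bases, so its edges should need only small loads. To prove this we estimate $T_N$ directly, without using (4). For $y\in K_N$, put
$$\lambda_N(y)=1+\log\frac{\mu(K_N)}{\mu(y)}.$$

**Theorem 5.1** *Let $\mu$ be a strongly log-concave distribution on the bases of a matroid. For each near-basis $N$, choose one of the two formulas*
$$c_{yz}=\frac12\sqrt{\mu(y)\mu(z)},\qquad c_{yz}=\frac{\mu(y)\mu(z)}{\mu(K_N)}\Big(\frac32+\log\lambda_N(y)+\log\lambda_N(z)\Big),$$
*and use it on all edges of $K_N$. Then there is a routing with $L(y,z)\le c_{yz}$ on every directed edge.*

**Proof.** Fix a pseudometric $d$. By (6) and Lemma 4.2, it suffices to show that
$$T_N\le2\sum_{\{y,z\}\subseteq K_N}c_{yz}\,d(y,z)$$
for each $N$. For the first formula this is (8). Consider the second. We may assume that $K=K_N$ has at least two members, since otherwise $T_N=0$. Put $p_y=\mu(y)/\mu(K)$ and work with the coupling $\pi_\beta$.

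Fix $y\in K$ and let $R_z=p_yP_y+(1-p_y)P_z$. Then
$$P_K=\sum_{z\in K\setminus\{y\}}\frac{p_z}{1-p_y}\,R_z.$$
Convexity of relative entropy gives $\mathrm{KL}(P_y\|R_z)\le(1-p_y)\,\mathrm{KL}(P_y\|P_z)$. Since $R_z\ge p_yP_y$, we also have
$$\mathrm{KL}(P_y\|R_z)\le\log(1/p_y)\le(1-p_y)\lambda_N(y),$$
where the last step is the inequality $p\log(1/p)\le1-p$. A second use of convexity yields
$$\mathrm{KL}(P_y\|P_K)\le\sum_{z\in K\setminus\{y\}}p_z\min\{\mathrm{KL}(P_y\|P_z),\ \lambda_N(y)\}.$$

Let $s=\beta d(y,z)$ and $Z=\log(P_y/P_z)$. The values of $Z$ lie in an interval of length $2s$. This interval contains $0$, because $P_y$ and $P_z$ have the same total mass. So $\mathrm{KL}(P_y\|P_z)=\mathbb E_{P_y}Z\le2s$. Hoeffding's lemma, applied as in the analysis of bounded-range privacy mechanisms [6], also gives
$$0=\log\mathbb E_{P_y}e^{-Z}\le-\mathbb E_{P_y}Z+s^2/2.$$
With $\psi_y(s)=\min\{s^2/2,\ 2s,\ \lambda_N(y)\}$, we conclude that
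$$I_K(\pi_\beta)\le\sum_{y\in K}\ \sum_{z\in K\setminus\{y\}}\frac{\mu(y)\mu(z)}{\mu(K)}\,\psi_y(\beta d(y,z)).$$
Use the three terms of the minimum on $[0,1]$, $[1,\lambda_N(y)]$ and $[\lambda_N(y),\infty)$ respectively. This gives
$$\int_0^\infty\frac{\psi_y(s)}{s^2}\,ds\le\frac12+2\log\lambda_N(y)+1.$$
Applying (7) and adding the two orders of each pair proves the required bound on $T_N$. □

Write $\kappa(k)=\frac32+2\log(1+\log k)$.

**Corollary 5.2** *Every matroid of rank $n\ge1$ on $m$ elements has a routing with all of the following properties, in expectation.*

*(i) A directed edge in a clique $K_N$ of size $k$ carries at most $|\mathcal B|\min\{1/2,\ \kappa(k)/k\}$ paths.*

*(ii) For each basis $y$ and each near-basis $N\subset y$, at most $\kappa(m)|\mathcal B|$ paths leave $y$ along an edge of $K_N$. The same holds for paths entering $y$.*

*(iii) At most $n\kappa(m)|\mathcal B|$ paths leave any basis, and the average length of the $|\mathcal B|^2$ paths is at most $n\kappa(m)$.*

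**Proof.** For uniform $\mu$, both formulas of Theorem 5.1 are constant on each clique. Choosing the smaller gives (i). Summing over the $k-1$ edges of $K_N$ at $y$, and using $k\le m$, gives (ii). Each basis contains $n$ near-bases, which gives the first part of (iii). Summing over all bases bounds the total length of the paths by $n\kappa(m)|\mathcal B|^2$. □

## 6 From Log-Sobolev Inequalities to Path Congestion

Lemma 3.2 makes no reference to matroids, so other entropy inequalities can take the place of Theorem 2.1. Consider an irreducible reversible Markov chain on a finite set $\Omega$ with at least two states. Let $Q$ be its transition matrix and $\mu$ its stationary distribution. Its *ergodic flows* are $w_{yz}=\mu(y)Q(y,z)$, and its edge set $E$ consists of the pairs of distinct states with $w_{yz}>0$. Its *log-Sobolev constant* [11] is the largest $\alpha$ such that all positive $f$ satisfy
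$$\alpha\operatorname{Ent}_\Omega(f)\le\sum_{\{y,z\}\in E}w_{yz}\Big(\sqrt{f(y)}-\sqrt{f(z)}\Big)^2.\tag{9}$$

**Theorem 6.1** *Every such chain has a routing with $L(y,z)\le w_{yz}/(\sqrt2\,\alpha)$ on every directed edge.*

**Proof.** Fix a pseudometric $d$ and take the couplings of Lemma 3.2. Applying (9) to each $f^x$ and using (2), we get
$$\alpha I(\pi_\beta)\le2\sum_{\{y,z\}\in E}w_{yz}\Big(1-\sum_x\sqrt{P_y(x)P_z(x)}\Big).$$
Fix an edge and put $s=\beta d(y,z)$. The function $\rho=\sqrt{P_y/P_z}$ takes values in an interval $[a,b]$ with $a>0$ and $b=ae^s$. Take the expectation of $(\rho-a)(b-\rho)\ge0$ under $P_z$. Since $\mathbb E_{P_z}\rho^2=1$, this gives
$$\sum_x\sqrt{P_y(x)P_z(x)}=\mathbb E_{P_z}\rho\ge\frac{1+ab}{a+b}\ge\frac{2\sqrt{ab}}{a+b}=\frac1{\cosh(s/2)}.$$
Now $1-1/\cosh(s/2)\le\min\{s^2/8,1\}$, and
$$\int_0^\infty\frac{\min\{s^2/8,1\}}{s^2}\,ds=\frac1{\sqrt2}.$$
By (5) and (7),
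$$\mathbb E\,d(X,Y)\le2\sum_{\{y,z\}\in E}\frac{w_{yz}}{\sqrt2\,\alpha}\,d(y,z),$$
and Lemma 4.2 completes the proof. □

**Remark:** The constant $1/\sqrt2$ cannot be replaced by one below $1/2$. Simple random walk on the $n$-cube has $\alpha=1/n$ [11] and $w_{yz}=2^{-n}/n$. A coordinate cut forces some load to be at least $2^{-n-1}=w_{yz}/(2\alpha)$.

## 7 Conclusions and Open Problems

The path congestion bound of Feder and Mihail holds for every matroid, with its original constant and without any assumption of negative correlation. The proof uses a scalar entropy inequality, and the integral formula (5) turns that inequality into one for arbitrary metrics.

We leave three questions open. The first is whether $\kappa(k)$ in Corollary 5.2 can be replaced by an absolute constant. This would give average path length $O(n)$. It would also give congestion $O(|\mathcal B|)$ in the graph of bases and near-bases, which was the purpose of the decomposition property in [13, Section 6]. The second is whether path congestion $O(|\mathcal B|)$ can always be achieved using only shortest paths. The third is whether the paths of Theorem 4.1 can be sampled, at least approximately, in polynomial time from an independence oracle.

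## Appendix: The Two-Point Bound

**Proof of Lemma 3.3.** If $s=0$, then $P_y=P_z$ and both sides vanish. Assume $s>0$. Put
$$u_x=\pi(x,y),\qquad v_x=\pi(x,z),\qquad U=\sum_xu_x=\mu(y),\qquad V=\sum_xv_x=\mu(z).$$
Let $\eta(u,v)=(u+v)\log(u+v)-u\log u-v\log v$. Expanding the definition of $I_{yz}$ gives
$$I_{yz}(\pi)=\eta(U,V)-\sum_x\eta(u_x,v_x).\tag{10}$$
By $s$-closeness, the numbers $\theta_x=\frac12\log(u_x/v_x)$ lie in an interval $[a,b]$ of length $s$. So does $\theta=\frac12\log(U/V)$, since $U/V$ is a weighted average of the ratios $u_x/v_x$.

The function $\eta$ is homogeneous of degree one. Hence $\eta(u,v)=\sqrt{uv}\;g\big(\frac12\log(u/v)\big)$, where
$$g(t)=\eta(e^t,e^{-t})=2\cosh t\,\log(2\cosh t)-2t\sinh t.$$
Differentiating twice shows that $g-g''=h$, where $h(t)=2/\cosh t$. Choose $c_1,c_2$ so that
$$\phi(t)=g(t)-c_1e^t-c_2e^{-t}$$
vanishes at $a$ and $b$. Then $\phi-\phi''=h$ as well. The Green's function of this boundary value problem gives, for $r\in[a,b]$,
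$$\phi(r)=\int_a^b\Gamma(r,t)\,h(t)\,dt,\qquad \Gamma(r,t)=\frac{\sinh(\min(r,t)-a)\,\sinh(b-\max(r,t))}{\sinh s}.$$
In particular $\phi\ge0$ on $[a,b]$. We have
$$\eta(u,v)=c_1u+c_2v+\sqrt{uv}\;\phi\big(\tfrac12\log(u/v)\big),$$
and the linear terms cancel in (10). Therefore
$$I_{yz}(\pi)=\sqrt{UV}\,\phi(\theta)-\sum_x\sqrt{u_xv_x}\,\phi(\theta_x)\le\sqrt{UV}\,\phi(\theta).\tag{11}$$

It remains to show that $\phi(\theta)\le J(s)$. We claim that, among all intervals $[a,b]$ of length $s$ and all $\theta\in[a,b]$, the value $\phi(\theta)$ is largest in the *centered case*, where $[a,b]=[-s/2,s/2]$ and $\theta=0$. Since $\phi$ vanishes at the endpoints, we may assume that $\xi_1=\theta-a$ and $\xi_2=b-\theta$ are positive. For $t\in[a,b]$,
$$\Gamma(\theta,t)=\frac{\min\{\sinh(t-a)\sinh\xi_2,\ \sinh\xi_1\sinh(b-t)\}}{\sinh s}.$$
For $\tau,\xi>0$ define $A_\tau(\xi)=\operatorname{arsinh}(\tau\sinh s/\sinh\xi)$. Then $\Gamma(\theta,t)>\tau$ exactly when
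$$a+A_\tau(\xi_2)<t<b-A_\tau(\xi_1).$$
The function $A_\tau$ is convex, because $-\log\sinh\xi$ is convex and $r\mapsto\operatorname{arsinh}(e^r)$ is increasing and convex. Since $\xi_1+\xi_2=s$, the set $\{t\in[a,b]:\Gamma(\theta,t)>\tau\}$ has length
$$\big(s-A_\tau(\xi_1)-A_\tau(\xi_2)\big)_+\le\big(s-2A_\tau(s/2)\big)_+=:\Lambda(\tau).$$
Writing both $\Gamma(\theta,\cdot)$ and $h$ as integrals of the indicators of their level sets, we obtain
$$\begin{aligned}\phi(\theta)&=\int_0^\infty\!\!\int_0^\infty\big|\{t\in[a,b]:\Gamma(\theta,t)>\tau,\ h(t)>\sigma\}\big|\,d\tau\,d\sigma\\ &\le\int_0^\infty\!\!\int_0^\infty\min\big\{\Lambda(\tau),\ |\{t\in\mathbb R:h(t)>\sigma\}|\big\}\,d\tau\,d\sigma.\end{aligned}$$
The last expression depends only on $s$. In the centered case it is attained: the level sets of $\Gamma(0,\cdot)$ have length exactly $\Lambda(\tau)$, and all nonempty level sets of both functions are intervals centered at $0$. This proves the claim.

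In the centered case $\phi(t)=g(t)-g(s/2)\cosh t/\cosh(s/2)$, because $g$ is even. Hence
$$\phi(0)=2\log2-2\log\Big(2\cosh\frac s2\Big)+s\tanh\frac s2=J(s).$$
Together with (11), this proves the lemma. □
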